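\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\JK}{\mathcal{J}_K}
\newcommand{\dual}[1]{\left\langle #1 \right\rangle}

\title{A note on the asymmetry of Bregman distances\\ under a pointwise bound on the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
The Bregman distance of a convex functional is called approximately symmetric if switching its
arguments changes it at most by a constant factor $C$. For powers of a Hilbert space norm, and for
functionals with a finite global condition number, $C$ is known to grow at most linearly in the
condition number. We ask how large $C$ can be if the condition number of the Hessian is only
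bounded by $K$ at each single point. For functionals defined on a whole Hilbert space of dimension
at least two, we show that the optimal constant is
$\sqrt{K}\exp\bigl(\frac{\pi(K-1)}{4\sqrt{K}}\bigr)$ up to a factor between $1$ and $\ee/2$.
The same expression is exactly the largest eccentricity of a Bregman ball.
On a bounded open convex set or an open convex cone in $\R^n$, $n\geq 2$, a constant exists if and
only if the set does not fit into a circular cone of half-angle $\arcsin\frac{K-1}{K+1}$ with vertex
on its boundary. For the cube and the positive orthant this means $K<(\sqrt{n}+\sqrt{n-1})^2$.
\end{abstract}

\section{Introduction}
Let $M$ be a nonempty open convex subset of a real Hilbert space $X$ with $\dim X\geq 2$. A convex
differentiable functional $J$ on $M$ generates the Bregman distance
\[ B(y,x)=J(y)-J(x)-\dual{\nabla J(x),y-x}, \qquad x,y\in M. \]
We denote by $C_M(J)\in[1,\infty]$ the smallest constant $C\geq 1$ with
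\begin{equation}\label{main}
 B(y,x)\leq C\,B(x,y) \qquad \forall x,y\in M.
\end{equation}
If it is finite, an error estimate in the Bregman distance carries over to the switched distance.
This was the motivation of Kindermann \cite{K18}, who studied \eqref{main} with regularization theory in mind.
In optimization, the reciprocal of $C_M(J)$ is the symmetry coefficient, which enters the step size
of Bregman gradient methods \cite{BBT17}.

Two bounds are given in \cite{K18}. The first one, proved for $\ell^p$- and $L^p$-norms and for Hilbert space norms, is
$C_X(\|.\|^p)\leq 2\max\{p-1,\frac{1}{p-1}\}$ for $1<p<\infty$. Nilsson and Giselsson \cite{NG25} showed
that it is asymptotically exact as $p\to\infty$. The second one is $C_M(J)\leq L/c_0$ whenever
$\nabla J$ is Lipschitz continuous with constant $L$ and strongly monotone with constant $c_0$. It
compares the largest curvature of $J$ at one point with the smallest curvature at another, and
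so it does not cover $\|.\|^p$ for $p\neq2$. In a Hilbert space, however, both classes of functionals
satisfy the \emph{pointwise} condition
\begin{equation}\label{point}
 \sup_{\|h\|=1}\dual{\nabla^2J(x)h,h}\leq K\inf_{\|h\|=1}\dual{\nabla^2J(x)h,h}
\end{equation}
wherever the Hessian exists, with $K=\max\{p-1,\frac{1}{p-1}\}$ and $K=L/c_0$, respectively.
The two bounds thus read $C\leq 2K$ and $C\leq K$, and one might hope that they are instances of a
single estimate $C=O(K)$ under \eqref{point}. We show that this is far from true, and we find the
correct order.

For $K\geq1$ we fix two angles $\varphi\in[0,\frac\pi2)$, $\psi=\frac{\pi}{2}-\varphi$ and a number $\kappa$ by
\[ \sin\varphi=\frac{K-1}{K+1},\qquad \cos\varphi=\frac{2\sqrt K}{K+1},\qquad
 \kappa=\tan\varphi=\frac{K-1}{2\sqrt K}. \]
Note that $\tan\frac{\psi}{2}=1/\sqrt K$. In order to include functionals that are not twice
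differentiable, we let $\JK(M)$ be the class of all $J\in C^1(M)$ with
\begin{equation}\label{angle}
 \dual{\nabla J(y)-\nabla J(x),y-x}\geq\cos\varphi\,\|\nabla J(y)-\nabla J(x)\|\,\|y-x\|
 \qquad\forall x,y\in M.
\end{equation}
Such functionals are convex, and for convex $J\in C^2(M)$, condition \eqref{angle} is equivalent to
\eqref{point} holding at every point; see Lemma~\ref{lemequiv}. We are interested in
\[ C_M^K=\sup\{C_M(J)\,|\,J\in\JK(M)\}, \]
and our main result is the following.

\begin{theorem}\label{mainth}
Let $X$ be a real Hilbert space with $\dim X\geq2$, let $K\geq1$, and set
\[ \Gamma=\Gamma(K)=\sqrt K\,\ee^{\pi\kappa/2}=\sqrt{K}\,\exp\Bigl(\frac{\pi(K-1)}{4\sqrt K}\Bigr). \]
Then
\begin{equation}\label{twosided}
 \Gamma(K)\leq C_X^K\leq\frac{\ee}{2}\,\Gamma(K).
\end{equation}
The lower bound is realized by a functional that is positively homogeneous of degree two and
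of class $C^2$ outside the origin.
\end{theorem}

For instance, if $K=100$, the constant for the norm power is at most $200$, while
$\Gamma(K)>23\,000$. We do not determine the position of $C_X^K$ within \eqref{twosided}. Two
related constants are found exactly, though. For functionals in $\JK(X)$, the largest eccentricity of a
Bregman ball is $\Gamma$ (Proposition~\ref{propround}). If in addition $L/c_0\leq\Gamma^2$, then the
best constant in \eqref{main} is $\sqrt{L/c_0}$ (Proposition~\ref{propboth}).

The bound $L/c_0$ holds on every convex set, whereas under \eqref{point} the shape of $M$ matters.
For bounded sets and cones in $\R^n$, Theorem~\ref{thsets} identifies the sets on which a constant
exists. On a set with corners this happens only for $K$ below a critical value.

The closest earlier work comes from quasiconformal analysis. Kovalev and Maldonado \cite{KM05}
studied \eqref{point} on $\R^n$ under the name quasiuniform convexity. They showed that it is equivalent
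to \eqref{angle}, which is known as $\delta$-monotonicity of $\nabla J$, and, up to constants, to the
roundness of the Bregman balls. Kovalev \cite{Ko07} proved that nonconstant $\delta$-monotone maps are
quasisymmetric, with a modulus depending only on $\delta$, on balls that stay well inside the domain; see also \cite{KMW07}.
The mere finiteness of $C_X^K$ follows from these results, and the link between \eqref{main} and the geometry of Bregman
balls is due to Forzani and Maldonado \cite{FM04}. To our knowledge, the idea of exploiting \eqref{angle} along
spirals also goes back to \cite{KM05}. We have not found the order of $C_X^K$, the optimal roundness
constant, or the threshold at corners in the literature.

Our extremal functional is borrowed from soil mechanics. If a functional on $\R^2$ is read as an
Airy stress function, then \eqref{point} is the Mohr--Coulomb condition for a cohesionless material with
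friction angle $\varphi$. The functional of Lemma~\ref{lemmatech} is obtained by rotating the stress
function of the bearing capacity field of Prandtl \cite{P20} and Reissner \cite{R24} about its axis,
and $\Gamma^2$ is their factor $N_q$. The upper bounds in Section~\ref{secproof} are analogues of the
failure mechanisms of limit analysis \cite{C75}. The proofs do not rely on any of this theory.

\section{Conditions for approximate symmetry on convex sets}
We start with the known relation between the two forms of our hypothesis and with some examples.
Throughout, $\angle(a,b)\in[0,\pi]$ is the angle between two nonzero vectors.

\begin{lemma}\label{lemequiv}
A convex functional $J\in C^2(M)$ belongs to $\JK(M)$ if and only if \eqref{point} holds for all $x\in M$.
\end{lemma}
\begin{proof}
Let $A=\nabla^2J(x)$ have its spectrum in $[\lambda,K\lambda]$, $\lambda>0$. Since
$(A-\lambda)(K\lambda-A)\geq0$,
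\[ (K+1)\lambda\dual{Ah,h}\geq\|Ah\|^2+K\lambda^2\|h\|^2\geq2\sqrt K\lambda\|Ah\|\|h\|. \]
This is Kantorovich's inequality $\dual{Ah,h}\geq\cos\varphi\|Ah\|\|h\|$, which is trivial for $A=0$. Integrating it along a segment
gives \eqref{angle}. Conversely, \eqref{angle} implies this inequality for all $h$. Let $m<m'$ be the
extreme points of the spectrum of $A$, with approximate unit eigenvectors $h_1,h_2$. Testing with $h=h_1+th_2$ yields
$m+t^2m'\geq t(m+m')\cos\varphi$ for all $t>0$. Hence $2\sqrt{mm'}\geq(m+m')\cos\varphi$, i.e., $m'\leq Km$.
\end{proof}

On the real line, \eqref{point} is void. For $J(x)=\ee^x$ the ratio $B(t,0)/B(0,t)$ is unbounded as $t\to-\infty$,
which explains the restriction $\dim X\geq2$.

Our examples in higher dimensions are rotationally symmetric. For a fixed unit vector $u$ we write
\begin{equation}\label{coord}
 z=su+w,\quad w\perp u,\quad \rho=\|w\|,\qquad s=r\cos\theta,\quad\rho=r\sin\theta,
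\end{equation}
with $r=\|z\|$ and $\theta\in[0,\pi]$. If $J(z)=F(s,\rho)$ and $\rho>0$, then $\nabla^2J(z)$ acts as the planar Hessian of $F$ on
$\operatorname{span}\{u,w\}$ and as multiplication by $F_\rho/\rho$ on the orthogonal complement.

As a first example, consider on the half-space $s>0$ the real-analytic functional
\begin{equation}\label{entropy}
 J(z)=2s\log s-s\log r+\rho\,\theta,
\end{equation}
which coincides with the entropy $s\log s$ on the axis. We have $F_s=2\log s-\log r+1$ and $F_\rho=\theta$, so
the planar Hessian is
\[ \frac1r\begin{pmatrix}\frac{2}{\cos\theta}-\cos\theta&-\sin\theta\\ -\sin\theta&\cos\theta\end{pmatrix},
 \qquad\mbox{with eigenvalues}\quad\frac{1\pm\sin\theta}{r\cos\theta}. \]
The number $F_\rho/\rho=\theta/(r\sin\theta)$ lies in $[\frac1r,\frac1{r\cos\theta}]$ and thus between these eigenvalues.
The condition number at $z$ is therefore $\frac{1+\sin\theta}{1-\sin\theta}$, and \eqref{point} holds precisely where
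$\theta\leq\varphi$. On the other hand, $J(tz)=tJ(z)+s\,t\log t$, which gives
\begin{equation}\label{blow}
 \frac{B(z,tz)}{B(tz,z)}=\frac{\log\frac1t-1+t}{t\log t+1-t}\to\infty\qquad\mbox{as }t\to0.
\end{equation}
So \eqref{point} does not imply \eqref{main} on a circular cone of half-angle $\varphi$. We will see that,
for bounded sets and cones in $\R^n$, this is the only obstruction.

For positive results, we first restate \eqref{main}. As in \cite[Lemma~1]{K18}, it follows from
$B(x,y)+B(y,x)=\dual{\nabla J(y)-\nabla J(x),y-x}$ that \eqref{main} is equivalent to
\begin{equation}\label{main2}
 B(x,y)\geq\frac{1}{C+1}\dual{\nabla J(y)-\nabla J(x),y-x}\qquad\forall x,y\in M.
\end{equation}
Next, \eqref{angle} says that $\nabla J(z+a)-\nabla J(z)$ vanishes or makes an angle of at most $\varphi$ with $a$.
Since $\varphi+\psi=\frac\pi2$, the triangle inequality for angles gives
\begin{equation}\label{cone}
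 \dual{\nabla J(z+a)-\nabla J(z),b}\geq0\qquad\mbox{whenever }\angle(a,b)\leq\psi.
\end{equation}
Given $c\in X$, we call a step from $z$ to $z'\neq z$ within $M\setminus\{c\}$ \emph{$c$-admissible} if
$\angle(z'-z,z-c)\leq\psi$. A piecewise $C^1$-curve $z(t)$ in $M\setminus\{c\}$ with nonzero one-sided derivatives and
\begin{equation}\label{curve}
 \sup_t\angle(\dot z(t),z(t)-c)<\psi
\end{equation}
can be traversed by finitely many such steps: by uniform continuity, any sufficiently fine inscribed
polygon through its corners will do.

\begin{lemma}\label{lempath}
Let $J\in\JK(M)$, $c\in X$, and $x,y\in M\setminus\{c\}$. If $y$ can be reached from $x$ by finitely many $c$-admissible steps, then
\begin{align}
 B(x,y)&\geq\dual{\nabla J(y)-\nabla J(x),c-x},\label{path1}\\
 B(y,c)&\geq B(x,c)\qquad\mbox{provided that }c\in M.\label{path2}
\end{align}
For $M=X$, both inequalities hold whenever
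\begin{equation}\label{spiral}
 \|y-c\|\geq\ee^{\kappa\alpha}\|x-c\|,\qquad\alpha=\angle(x-c,y-c).
\end{equation}
\end{lemma}
\begin{proof}
Set $\Phi(z)=\dual{\nabla J(z),z-c}-J(z)$. For all $z,z'\in M$ we have the identity
\begin{equation}\label{ident}
 \Phi(z')-\Phi(z)=B(z,z')+\dual{\nabla J(z')-\nabla J(z),z-c}.
\end{equation}
For an admissible step, both terms on the right are nonnegative, the second one by \eqref{cone}. Thus
$\Phi(y)\geq\Phi(x)$, and by \eqref{ident} with $z=x$, $z'=y$, this is \eqref{path1}. If $c\in M$, then convexity and
\eqref{cone} give for each step
\[ B(z',c)-B(z,c)\geq\dual{\nabla J(z)-\nabla J(c),z'-z}\geq0, \]
which proves \eqref{path2}.

Now let $M=X$. By continuity we may assume that the inequality in \eqref{spiral} is strict, i.e.,
$R:=\log(\|y-c\|/\|x-c\|)>\kappa\alpha$. Identify a plane through $c,x,y$ with $\mathbb{C}$, suitably oriented. The
logarithmic spiral $z(t)=c+(x-c)\ee^{t(R+i\alpha)}$, $t\in[0,1]$, leads from $x$ to $y$. Its tangent makes the
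angle $\arctan(\alpha/R)$ with $z(t)-c$, and this is less than $\psi$ because $\kappa=\cot\psi$. Hence \eqref{curve} holds.
\end{proof}

We can now characterize the sets on which \eqref{point} suffices. For $x_0\in X$ and a unit vector $v$, let
\[ V(x_0,v)=\{x_0+h\,|\,\dual{h,v}\geq\cos\varphi\,\|h\|\} \]
be the circular cone with vertex $x_0$, axis $v$, and half-angle $\varphi$.

\begin{theorem}\label{thsets}
Let $n\geq2$, $K\geq1$, and let $M\subset\R^n$ be nonempty, open, and convex. Assume that $M$ is bounded or a cone with vertex $0$.
Then $C_M^K<\infty$ if and only if $M$ is not contained in any $V(x_0,v)$ with $x_0\in\overline M$.
If it is contained in one, then $C_M(J)=\infty$ for a real-analytic $J\in\JK(M)$.
\end{theorem}
\begin{proof}
Suppose that $M\subset V(x_0,v)$, and translate $x_0$ to the origin. The functional \eqref{entropy} with $u=v$ belongs to
$\JK(M)$ by Lemma~\ref{lemequiv}. For $z\in M$ and $0<t\leq1$ we have $tz\in M$, so \eqref{blow} shows that $C_M(J)=\infty$.

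Suppose now that there is no such cone. Let $J\in\JK(M)$ and $x,y\in M$. We verify \eqref{main2}, where we may assume that
$\nabla J(y)\neq\nabla J(x)$. Set
\[ \ell=\|y-x\|,\qquad M'=\frac{M-x}{\ell},\qquad v=\frac{\nabla J(y)-\nabla J(x)}{\|\nabla J(y)-\nabla J(x)\|}. \]
The set $M'$ is convex and contains $0$ and the unit vector $y'=(y-x)/\ell$.

We first claim that there are $r_0,\eta\in(0,1]$, depending only on $M$ and $K$, and a subset $A$ of $M'$ within the closed unit ball,
such that $A$ contains a ball of radius $r_0$ as well as a point $a$ with
\begin{equation}\label{far}
 \cos\varphi\,\|a\|-\dual{a,v}\geq\eta.
\end{equation}
If $M$ is bounded with diameter $D\geq\ell$, take $A=(M-x)/D$. The function
\[ (x,v)\mapsto\sup_{z\in M}\bigl(\cos\varphi\,\|z-x\|-\dual{z-x,v}\bigr) \]
is continuous and, by hypothesis, positive on the compact set $\overline M\times S^{n-1}$, and the claim follows.
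If $M$ is a cone, then $x+\ell M\subset M$, so we can take $A=M\cap\{\|z\|<1\}$ and use compactness in $v$ alone.

From \eqref{far} and $\|a\|\leq1$ we get $\|a\|\geq\eta/2$ and $\angle(a,v)\geq\varphi+\eta$. Since $n\geq2$, a comparison of volumes
gives $r_1=r_1(n,r_0)\in(0,1]$ and a point $b\in A$ at distance at least $r_1$ from both lines $\R a$ and $\R y'$.
The line through $a$ and $b$ has distance
\[ \frac{\|a\|\operatorname{dist}(b,\R a)}{\|a-b\|}\geq\delta:=\frac{\eta\,r_1}{4} \]
from the origin, and the same bound holds for the line through $b$ and $y'$. Project the polygon $[a,b]\cup[b,y']\subset M'$
radially onto the unit sphere. This gives a curve $\sigma:[0,\Lambda]\to S^{n-1}$ from $a/\|a\|$ to $y'$, parametrized by arc length, with
$\Lambda\leq2\pi$ and
\[ t\,\sigma(\tau)\in M'\qquad\forall t\in[0,\delta],\ \tau\in[0,\Lambda]. \]

Next we choose the center $c$. Rotating $a/\|a\|$ away from $v$ by the angle $\psi$, or until $-v$ is reached,
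gives a unit vector $d$ with $\angle(d,a)\leq\psi$ and $\angle(d,v)\geq\frac\pi2+\eta$. Set
\[ t_0=\delta\,\ee^{-2\pi\sqrt K},\qquad\epsilon=t_0\sin\tfrac\psi4,\qquad c=x-\epsilon\ell d. \]
The step from $x$ to $x+\ell t_0\sigma(0)$ is $c$-admissible since $\angle(a,d)\leq\psi$. From there we follow the curve
\[ z(\tau)=x+\ell t_0\,\ee^{\sqrt K\tau}\sigma(\tau),\qquad\tau\in[0,\Lambda], \]
which stays in $M$ and ends on the segment $[x,y]$, and then we go straight to $y$. Along this way, the tangent makes an angle of at most
$\arctan(1/\sqrt K)=\frac\psi2$ with $z-x$. Moreover, $\angle(z-x,z-c)\leq\frac\psi4$ because $\|z-x\|\geq\ell t_0$.
Thus \eqref{curve} holds, and \eqref{path1} yields
\begin{align*}
 B(x,y)&\geq-\epsilon\ell\dual{v,d}\|\nabla J(y)-\nabla J(x)\|\\
 &\geq\epsilon\sin\eta\,\dual{\nabla J(y)-\nabla J(x),y-x}.
\end{align*}
This is \eqref{main2} with a constant that depends only on $M$ and $K$.
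\end{proof}

To illustrate the theorem, let $M$ be the cube $(0,1)^n$ or the orthant $(0,\infty)^n$, which correspond to box and sign constraints.
If $\cos\varphi\leq1/\sqrt n$, then $M\subset V(0,v)$ for $v=(1,\dots,1)/\sqrt n$. Conversely, let $M\subset V(x_0,v)$ with
$x_0\in\overline M$. For each $i$, one can move from $x_0$ within $\overline M$ in one of the two directions of the $i$th coordinate axis.
Hence $|v_i|\geq\cos\varphi$ for all $i$, and so $\cos\varphi\leq1/\sqrt n$. In terms of $K$, we have shown for both sets that
\[ C_M^K<\infty\qquad\Longleftrightarrow\qquad K<\bigl(\sqrt n+\sqrt{n-1}\bigr)^2. \]
In contrast, if $M\subset\R^n$ is bounded and has a $C^1$-boundary, then $C_M^K<\infty$ for every $K$.

\section{The proof of Theorem~\ref{mainth}}\label{secproof}
The lower bound rests on the following construction. Two quadratic forms live on opposite cones and are
connected by a fan in which the principal axes of the Hessian turn by a right angle. The condition number
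stays equal to $K$ during this turn, while both extreme eigenvalues grow by the factor $\ee^{\pi\kappa}$.

\begin{lemma}\label{lemmatech}
Let $g_0(\theta)=\frac12(\cos^2\theta+K\sin^2\theta)$ and
\[ g(\theta)=\begin{cases}
 g_0(\theta)&0\leq\theta\leq\frac\psi2,\\[2pt]
 \frac{K}{K+1}\,\ee^{\kappa(2\theta-\psi)}&\frac\psi2\leq\theta\leq\frac{\pi+\psi}{2},\\[2pt]
 \ee^{\pi\kappa}g_0(\theta-\frac\pi2)&\frac{\pi+\psi}{2}\leq\theta\leq\pi.
 \end{cases} \]
In the coordinates \eqref{coord}, define $J_K(z)=r^2g(\theta)$. Then $J_K\in C^2(X\setminus\{0\})$, and for every $z\neq0$
there is $\lambda\in[1,\ee^{\pi\kappa}]$ such that the spectrum of $\nabla^2J_K(z)$ lies in $[\lambda,K\lambda]$.
Moreover, $J_K\in\JK(X)$ and
\begin{equation}\label{axis}
 J_K(su)=\begin{cases}\frac12s^2&s\geq0,\\ \frac12\Gamma^2s^2&s\leq0.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Using $\tan\frac\psi2=1/\sqrt K$, we find
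\[ g_0(\tfrac\psi2)=\frac{K}{K+1},\qquad g_0'(\tfrac\psi2)=2\kappa\,\frac{K}{K+1},\qquad
 g_0''(\tfrac\psi2)=4\kappa^2\,\frac{K}{K+1}. \]
Hence the three pieces of $g$ fit together to second order. On the first and the third region, $J_K$ is the quadratic form
\[ \tfrac12(s^2+K\rho^2)\qquad\mbox{and}\qquad\tfrac12\ee^{\pi\kappa}(Ks^2+\rho^2), \]
respectively. This proves that $J_K\in C^2(X\setminus\{0\})$, the spectral bound on these two regions, and \eqref{axis}.

On the middle region let $\lambda=\ee^{\kappa(2\theta-\psi)}\in[1,\ee^{\pi\kappa}]$. In the polar frame, the planar Hessian is
\[ \begin{pmatrix}2g&g'\\ g'&2g+g''\end{pmatrix}
 =\frac{2K\lambda}{K+1}\begin{pmatrix}1&\kappa\\ \kappa&1+2\kappa^2\end{pmatrix}. \]
The last matrix has determinant $1+\kappa^2=\frac{(K+1)^2}{4K}$ and trace $2(1+\kappa^2)$, so its eigenvalues are
$\frac{K+1}{2K}$ and $\frac{K+1}{2}$. The planar Hessian therefore has the eigenvalues $\lambda$ and $K\lambda$.
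On the orthogonal complement of the plane, $\nabla^2J_K$ is multiplication by
\[ 2g+g'\cot\theta=\frac{2K\lambda}{K+1}\,(1+\kappa\cot\theta). \]
Here $\cot\theta$ ranges over $[-1/\sqrt K,\sqrt K]$, so $1+\kappa\cot\theta$ ranges over $[\frac{K+1}{2K},\frac{K+1}{2}]$.
Thus this number lies in $[\lambda,K\lambda]$ as well.

By homogeneity, $J_K\in C^1(X)$. The proof of Lemma~\ref{lemequiv} gives \eqref{angle} for all segments $[x,y]$ that miss the origin,
and the remaining ones follow by continuity.
\end{proof}

With this lemma at hand, we turn to Theorem~\ref{mainth}. For $J=J_K$ take $x=-u$ and $y=\Gamma u$.
By \eqref{axis} we have $J(x)=J(y)$ and
\begin{equation}\label{ratio}
 B(y,x)=\Gamma^2(\Gamma+1),\qquad B(x,y)=\Gamma(\Gamma+1).
\end{equation}
Hence $C_X(J_K)\geq\Gamma$, which is the lower bound.

For the upper bound, let $J\in\JK(X)$ and $x\neq y$, and let $f$ be a unit vector orthogonal to $y-x$. Define
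\[ U=\frac{\ee^{\kappa(\pi/2+\psi)}}{\sin\psi},\qquad t=\frac{\|y-x\|}{U+1},\qquad
 c_\pm=x+\frac{y-x}{U+1}\pm\kappa tf. \]
Since $\kappa=\cot\psi$, we have $\|x-c_\pm\|=t/\sin\psi$, and clearly $\|y-c_\pm\|\geq Ut$. For $K>1$, the perpendicular from $c_\pm$ to the segment $[x,y]$
splits $\angle(x-c_\pm,y-c_\pm)$ into the angle $\psi$ on the side of $x$ and an acute angle on the side of $y$. For $K=1$,
the whole angle is $\pi=\frac\pi2+\psi$. In both cases it is at most $\frac\pi2+\psi$, so \eqref{spiral} holds for both centers.
Averaging \eqref{path1} over $c_+$ and $c_-$ cancels the terms with $f$ and leaves
\[ B(x,y)\geq\frac{1}{U+1}\dual{\nabla J(y)-\nabla J(x),y-x}. \]
By \eqref{main2}, $C_X^K\leq U$. It remains to compare $U$ with $\Gamma$. From $\sqrt K\sin\psi=1+\cos\psi$ we obtain
\[ \log\frac U\Gamma=\psi\cot\psi-\log(1+\cos\psi). \]
The derivative of the right-hand side with respect to $\psi$ is $(\sin\psi-\psi)/\sin^2\psi<0$, and its limit as $\psi\to0$ is
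$1-\log2$. Thus $U\leq\frac{\ee}{2}\Gamma$, and the proof is complete. \qed

\medskip
In $\R^n$, the missing second derivative of $J_K$ at the origin plays no role. Indeed, convolution with a smooth, compactly supported
probability density preserves \eqref{angle}, so there are $C^\infty$-functionals in $\JK(\R^n)$ whose constants are at least
$\Gamma-\epsilon$ for any $\epsilon>0$.

The same example shows how much is gained by adding \eqref{point} to the global hypothesis of \cite[Theorem~2]{K18}.
The bound $\sqrt{L/c_0}$ below is an elementary sharpening of that theorem, for which we claim no novelty. On the real line it
is attained by the piecewise quadratic functions of \cite[Remark~3.1]{NG25}.

\begin{proposition}\label{propboth}
Let $\dim X\geq2$ and $0<c_0\leq L$. Consider all $J\in\JK(X)$ whose gradient is strongly monotone with constant $c_0$ and Lipschitz continuous with
constant $L$. The supremum of $C_X(J)$ over these functionals equals $\sqrt{L/c_0}$ if $L/c_0\leq\Gamma^2$, and it lies in
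$[\Gamma,\frac{\ee}{2}\Gamma]$ otherwise.
\end{proposition}
\begin{proof}
The function $j(t)=J(x+t(y-x))$ has a Lipschitz continuous derivative with $c_0\leq j''/\|y-x\|^2\leq L$ almost everywhere.
Splitting the following integral at $t=\frac1{C+1}$, we get
\[ B(y,x)-C\,B(x,y)=\int_0^1\bigl(1-(C+1)t\bigr)j''(t)\,dt\leq\frac{L-c_0C^2}{2(C+1)}\|y-x\|^2. \]
Hence $C_X(J)\leq\sqrt{L/c_0}$. The case $L=c_0$ is thereby settled. If $1<L/c_0\leq\Gamma^2$, choose $\mu\geq0$ with
$\frac{\Gamma^2+\mu}{1+\mu}=\frac{L}{c_0}$. By Lemma~\ref{lemmatech}, the functional
$\frac{c_0}{1+\mu}(J_K+\frac\mu2\|.\|^2)$ satisfies all hypotheses. At $x=-u$, $y=\sqrt{L/c_0}\,u$, the calculation
\eqref{ratio} gives the ratio $\sqrt{L/c_0}$. If $L/c_0>\Gamma^2$, use $c_0J_K$ and Theorem~\ref{mainth}.
\end{proof}

Thus, for large $L/c_0$, a pointwise bound $K$ does not improve the constant at all unless $K$ is smaller than about $\frac{4}{\pi^2}\log^2(L/c_0)$.

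Finally, we show that $J_K$ is exactly extremal for the shape of the Bregman balls $\{z\,|\,B(z,x)\leq h\}$.
Their eccentricity is the ratio of the radii of the circumscribed and the inscribed ball centered at $x$.
The next result says that its largest value for non-affine $J\in\JK(X)$ is $\Gamma$, which gives the optimal constant
for the round sections of \cite{KM05}.

\begin{proposition}\label{propround}
Let $\dim X\geq2$ and $J\in\JK(X)$. Then, for all $x,y,z\in X$,
\[ \Gamma\,\|z-x\|\leq\|y-x\|\qquad\Longrightarrow\qquad B(z,x)\leq B(y,x). \]
The factor $\Gamma$ cannot be replaced by a smaller one.
\end{proposition}
\begin{proof}
Optimality follows from \eqref{axis} with $x=0$, $z=-u$, and $y=tu$, $0<t<\Gamma$.

For the implication, we may assume that $x=0$, $\|y\|=1$, $z\neq0$, and $J=B(.,0)$. We identify a plane containing $0,y,z$ with $\mathbb C$ such that
$y=1$ and $\beta:=\arg z\in[0,\pi]$. Since $J$ is nondecreasing along rays from $0$, it is enough to find $w$ with
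$\arg w=\beta$, $|w|\geq1/\Gamma$, and $J(w)\leq J(1)$. If $\beta\leq\frac\pi2$, then $w=\ee^{(i-\kappa)\beta}$ has these
properties by \eqref{path2} and \eqref{spiral}.

Let $\beta>\frac\pi2$. By \eqref{cone}, the expression
\[ J(a+b)-J(a)-J(b)=\int_0^1\dual{\nabla J(a+tb)-\nabla J(tb),b}dt \]
is nonnegative if $\angle(a,b)\leq\psi$ and nonpositive if $\angle(a,b)\geq\pi-\psi$. Write $1=q+\bar q$ with
$q=\ee^{i\psi/2}/(2\cos\frac\psi2)$, and set for $\alpha\in[0,\frac\pi2]$
\[ a=q\,\ee^{(i-\kappa)\alpha},\qquad b=\bar q\,\ee^{(-i-\kappa)(\pi-\alpha)},\qquad w_\alpha=a+b. \]
The arguments of $a$ and $b$ are $\alpha+\frac\psi2$ and $\alpha+\pi-\frac\psi2$. Thus $\angle(a,b)=\pi-\psi$, while $\angle(q,\bar q)=\psi$.
Together with \eqref{path2} and \eqref{spiral}, this gives
\[ J(w_\alpha)\leq J(a)+J(b)\leq J(q)+J(\bar q)\leq J(1). \]
Furthermore,
\[ |w_\alpha|^2=|a|^2+|b|^2-2|a||b|\cos\psi\geq4|a||b|\sin^2\tfrac\psi2=\ee^{-\pi\kappa}\tan^2\tfrac\psi2=\Gamma^{-2}. \]
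Since $|a|\geq|b|$, the argument of $w_\alpha$ lies in $[\alpha+\frac\psi2,\alpha+\frac\pi2]$, and it depends continuously on $\alpha$.
It is at most $\frac\pi2$ for $\alpha=0$, and it equals $\pi$ for $\alpha=\frac\pi2$, where $|a|=|b|$.
Hence $\arg w_\alpha=\beta$ for some $\alpha$.
\end{proof}

\end{document}
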